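\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\wbad}{w_{\mathrm{bad}}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\avg}{avg}

\title{A Sharp Threshold for Private Correlation Clustering in Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On complete graphs, correlation clustering can be solved privately with near-linear additive error by adding noise to a constant-round parallel algorithm. We study how many rounds are needed on general graphs. For every constant $r$, we prove that any $r$-round protocol with local edge privacy has additive error $\Omega(n^{1+1/(r+1)})$, whatever its multiplicative approximation and running time. Near-linear error requires $\Omega(\log n/\log\log n)$ rounds. For constant $r$, the same bound holds for $r$ rounds of linear queries that a trusted curator answers with Gaussian noise. The bounds extend to synthetic graph release, Max-Cut and community detection. They come from a threshold that we determine up to logarithmic factors: a planted clustering can be found privately in $r$ rounds if and only if the average degree exceeds $n^{1/(r+1)}$.
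\end{abstract}

\section{Introduction}

Correlation clustering~\cite{BBC04} is a basic model for grouping objects from pairwise comparisons. The input is a graph whose edges are marked positive or negative. A partition of the vertices pays for every positive edge that it cuts and every negative edge that it keeps inside a cluster. The comparisons often describe relationships between people, so it is natural to require that the partition be \emph{differentially private} (DP)~\cite{DMNS06} with respect to each edge.

Bun, Eli\'a\v{s} and Kulkarni~\cite{BEK21} began the study of this problem, and Liu~\cite{Liu22} obtained additive error $\tilde O(n^{3/2})$ on general graphs. For complete graphs, Cohen-Addad et al.~\cite{CFL22} reached a constant approximation with additive error $\tilde O(n)$. Their algorithm adds noise to a constant-round parallel algorithm~\cite{CLM21}. It needs only three batches of noisy statistics about neighborhoods.

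Progress on general graphs has looked quite different. For releasing all cuts with a small multiplicative error, the additive error of efficient algorithms fell from $\tilde O(n^{3/2})$ to $n^{5/4+o(1)}$~\cite{ACD25}, then to $n^{13/12+o(1)}$~\cite{FLP26}, and finally to $\tilde O(n)$~\cite{EKK26}. The first of these bounds needs a single noisy copy of the graph. The later algorithms return to the data many times, and choose each measurement in light of the earlier ones.

We ask whether near-linear error in a constant number of rounds is possible on general graphs. A trusted curator who may compute anything has no notion of rounds. We therefore consider two standard settings in which rounds are a real cost.

\textbf{Local Protocols.} Each vertex knows its incident edges and trusts no one. In every round it publishes a message, and all of its messages together must be DP. This is local edge privacy~\cite{DLR22,ELRS23}. A vertex may speak in every round, messages may be arbitrarily long, and each edge is known to both endpoints.

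\textbf{Gaussian Queries.} In every round an analyst assigns a vector to each possible edge. She receives the sum over the actual edges plus Gaussian noise, from a curator or through secure aggregation. This covers linear sketches and matrix mechanisms with Gaussian noise, the noisy power method, and noisy gradient descent on any objective that is a sum over edges.

\paragraph{Our Results and Technical Overview.}
Our results concern a simple random input. The \emph{planted instance of degree $d$} has independent uniform labels $z_v\in\{\pm1\}$. Each pair $uv$ is an edge independently with probability $d/n$, and its sign is $z_uz_v$. The optimal cost is $0$. There are about $nd/2$ edges, and making every vertex a singleton costs about $nd/4$.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there are constants $c,C>0$ such that the following holds for large $n$ and $r\ge1$. Suppose that either
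\begin{itemize}
\item[(L)] $\mathcal A$ is an $r$-round $(\eps,n^{-13})$-local protocol, $r\le c\log n/\log\log n$, and $\Lambda=Cr^4$; or
\item[(G)] $\mathcal A$ is an $r$-round Gaussian-query algorithm, $r\le c\log^{2/3}n$, and $\Lambda=e^{C\sqrt r}$.
\end{itemize}
Then on the planted instance of degree $d=n^{1/(r+1)}/(100\Lambda)$, the clustering returned by $\mathcal A$ has expected cost at least $0.249\,nd$.
\end{theorem}

Thus one, two and three rounds incur additive error $\Omega(n^{3/2})$, $\Omega(n^{4/3})$ and $\Omega(n^{5/4})$, for any multiplicative approximation. Error $\tilde O(n)$ takes $\Omega(\log n/\log\log n)$ rounds in case (L) and $\Omega(\log^{2/3}n)$ rounds in case (G). For every $r$, the exponent $1/(r+1)$ is exactly where the planted instance becomes easy.

\begin{theorem}\label{thm:upper}
Fix $\eps>0$ and $a\ge1$. There is a constant $C'$ such that, for $r\le\ln n$ and $C'r\ln^3n\cdot n^{1/(r+1)}\le d\le n$, a polynomial-time $r$-round algorithm violates at most $1\%$ of the edges of the planted instance with probability $1-o(1)$. It is both an $(\eps,n^{-a})$-local protocol and a Gaussian-query algorithm.
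\end{theorem}

The lower bound transfers to other problems on unsigned graphs.

\begin{corollary}\label{cor:others}
Let $\mathcal A$, $r$ and $d$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Suppose that on every graph $G$, with probability $2/3$, $\mathcal A$ outputs a weighted graph $G'$ with $\cut_G(U)/\alpha-\beta\le\cut_{G'}(U)\le\alpha\cut_G(U)+\beta$ for all vertex sets $U$. Then $\alpha\beta=\Omega(nd)$.
\item There is a distribution on bipartite graphs with $\Theta(nd)$ expected edges on which the expected size of the cut found by $\mathcal A$ is at most $51\%$ of the expected maximum cut.
\item In any symmetric two-community stochastic block model with edge probabilities at most $d/n$, the expected fraction of vertices that $\mathcal A$ labels correctly, up to a global flip, is at most $52\%$.
\end{enumerate}
\end{corollary}

The algorithm is given in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:upper}. Section~\ref{sec:info} contains the main argument, and Section~\ref{sec:lower} derives Theorem~\ref{thm:main} and Corollary~\ref{cor:others} from it. For $r=1$ the lower bound is also tight on worst-case graphs, since noising every pair preserves the cost of all clusterings up to $\tilde O(n^{3/2})$. For $r\ge2$ our matching algorithm is for planted instances only. We leave open whether other graphs are harder still.

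The lower bound tracks the mutual information between $z$ and the transcript. We show that the first round yields about $d^2$ bits, and that each later round multiplies the total by about $d$. A useful clustering requires $\Omega(n)$ bits.

To prove this, we bound what the transcript says about one label $z_u$ when all the others are known. Changing $z_u$ flips the sign of every edge at $u$. We compare both values of $z_u$ with a third world in which the signs at $u$ are random. In that world $u$ can be simulated from public coins. The questions put to $u$ then come from a protocol with one vertex and one round fewer, so by induction they contain little information about $z$.

There are two obstacles. First, $u$ reuses its edges in every round, so its input is far from a product distribution once we condition on its past messages. We avoid conditioning round by round. Instead, we fix the whole interaction and bound from below the \emph{product} of the likelihood ratios for $z_u=1$ and $z_u=-1$. Jensen's inequality gives a lower bound on each factor, and the large first-order terms cancel in the product. Second, the neighbors of $u$ also speak about its edges. We simulate each neighbor from a randomized response to the shared edge, in a way that keeps the neighbor private with respect to its other edges.

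\paragraph{Discussion of Recent Work.}
Cohen-Addad et al.~\cite{CFL22} proved an $\Omega(n)$ lower bound for private correlation clustering, which Fan and Zou~\cite{FZ26} raised to $\Omega(n\log n/\eps)$. For cut release with relative error $\gamma$, Eli\'a\v{s} et al.~\cite{EKK26} proved $\Omega(n/(\gamma\eps))$. These bounds hold for an unrestricted curator, for whom they are essentially tight. Ours are polynomially larger and apply to the two models above. The central algorithms of~\cite{CFL22,EKK26} use nonlinear steps and lie outside both models.

Under local edge privacy, lower bounds are known for triangle counting~\cite{ELRS23} and core decomposition~\cite{HSZ24}, either for one round or for unlimited rounds. For block models, randomized response followed by spectral clustering succeeds at degrees above $\sqrt n$~\cite{HSN22}. Corollary~\ref{cor:others} shows that no one-round protocol improves on this. Joseph, Mao and Roth~\cite{JMR20} derived a round hierarchy for a pointer-chasing task from communication complexity, for users who hold independent samples and speak once. Communication is not the bottleneck in our problem: without privacy, one round of polylogarithmic messages finds the components of the positive edges~\cite{AGM12}.

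Several ingredients have earlier sources. Geometric growth of information about a planted vector drives the query lower bounds of Simchowitz, El Alaoui and Recht~\cite{SER18}. Simulation by randomized response is due to Kairouz, Oh and Viswanath~\cite{KOV15}, and to Vadhan and Wang~\cite{VW21} for interactive mechanisms. Our sequential reweighting is modeled on Marton's coupling~\cite{Mar86}. Our algorithm is a variant of the noisy block power method of Hardt and Price~\cite{HP14}.

\section{Preliminaries}

\paragraph{Correlation clustering.}
A signed graph is a symmetric matrix $A$ with entries in $\{0,\pm1\}$ and zero diagonal. The \emph{row} of $u$ is $(A_{uv})_{v\ne u}$. The cost of a clustering is the number of positive edges between clusters plus the number of negative edges inside clusters. We write $p=d/n$ for the edge probability of the planted instance, and assume that $n$ is large.

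\paragraph{Differential privacy.}
Two rows are \emph{adjacent} if they differ in one entry. A \emph{randomizer} holds a row and answers a sequence of queries, using private coins and memory. It is $(\eps,\delta)$-DP if, for every adaptive choice of queries, all adjacent $x,x'$ and every event $\mathcal E$ about the interaction,
\[ \Pr\nolimits_x[\mathcal E]\le e^\eps\Pr\nolimits_{x'}[\mathcal E]+\delta . \]
We write the proofs for discrete answers. For real answers, read densities in place of probabilities.

\begin{definition}[Local Protocol]
In an $r$-round $(\eps,\delta)$-local protocol, each vertex runs an $(\eps,\delta)$-DP randomizer on its row. The choice of randomizers may depend on public coins. In each round, every vertex answers one query, which is determined by the public coins and all answers from earlier rounds.
\end{definition}

\begin{definition}[Gaussian-Query Algorithm]
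In round $t$, the algorithm chooses a dimension $k$ and vectors $q_t(e,s)\in\mathbb R^k$ for all pairs $e$ and signs $s$. It receives $\sum_{e:A_e\ne0}q_t(e,A_e)+N(0,\sigma^2I_k)$. We require $\sum_t\|q_t(e,s)\|^2\le1$ for all $e,s$, and $\sigma^2\ge\ln n$.
\end{definition}

Up to a constant, this is the least noise that gives $(O(1),1/n)$-DP for unit sensitivity. In both models the \emph{transcript} $\Pi$ consists of the public coins and all answers, and the output is a function of $\Pi$.

\paragraph{Information.}
Information is measured in nats. Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The Hellinger distance $H$ is a metric and does not increase under post-processing, and $H^2$ is at most the total variation distance. The divergence of a sign with mean $b$ from a uniform sign lies between $b^2/2$ and $b^2$.

\begin{fact}\label{fact:tensor}
Let $z$ be a uniform sign vector, and let $Q^u_\pm$ be the law of $(z_{-u},\Pi)$ given $z_u=\pm1$. Then $I(z;\Pi)\le2\sum_uH^2(Q^u_+,Q^u_-)$.
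\end{fact}
\begin{proof}
By the chain rule and independence, $I(z;\Pi)\le\sum_uI(z_u;z_{-u},\Pi)$. If $f_\pm$ are the densities of $Q^u_\pm$, the term for $u$ is at most $\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2$.
\end{proof}

\paragraph{Random vectors.}
The algorithm's analysis uses the vector Bernstein inequality~\cite{Pin94}, the matrix Chernoff bound~\cite{Tro12} and Wedin's theorem~\cite{Wed72}. Matrix norms are spectral norms.

\begin{fact}\label{fact:conc}
Let $\xi_i$ be independent random vectors in $\mathbb R^k$, with $k\le n$.
\begin{enumerate}
\item If $\E\xi_i=0$, $\|\xi_i\|\le1$ and $\sum\E\|\xi_i\|^2\le v$ with $v\ge\ln n$, then $\|\sum\xi_i\|^2=O(v\log n)$ with probability $1-n^{-5}$.
\item If $\|\xi_i\|^2\le R$, then $\|\sum\xi_i\xi_i^\top\|=O(\|\sum\E\xi_i\xi_i^\top\|+R\log n)$ with probability $1-n^{-5}$.
\item For a unit vector $x$, a top left singular vector of $xy^\top+W$ is within distance $O(\|W\|/\|y\|)$ of $x$ or $-x$.
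\end{enumerate}
\end{fact}

\section{Private Algorithm for Planted Instances}\label{sec:algorithm}\label{sec:alg}

By ignoring a public random set of pairs, we may assume that $d=C'r\ln^3n\cdot n^{1/(r+1)}$. We may also assume $\eps\le1$. The algorithm uses the following parameters.
\begin{itemize}
\item $\sigma^2=8\ln(1.25n^a)/\eps^2$ is the noise variance. We set $L=\sigma^2$, so $L\ge\ln n$ and $L=O(\log n)$.
\item $s=\lfloor n/(1000r)\rfloor$ is the size of a layer, and $D=ps$ is the expected number of neighbors in a layer.
\item $k=\lfloor D/L\rfloor$ is the dimension of the messages.
\item $g=D/L^3$ is used in the analysis. We take $C'$ large enough that $g\ge n^{1/(r+1)}$.
\end{itemize}

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.} Private clustering by layered power iteration
\begin{enumerate}
\item Split the vertices into $V_0,\dots,V_{r-1}$ of size $s$ each, and the remainder $V_r$. Using public coins, give each $v\in V_0$ a uniform vector $X_v\in\{\pm k^{-1/2}\}^k$.
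\item In round $t=1,\dots,r$, each $u\in V_t$ publishes $Y_u=\sum_{v\in V_{t-1}}A_{uv}X_v+N(0,\sigma^2I_k)$. Set $X_u=Y_u/\rho_t$, where $\rho_t=\max_{u\in V_t}\|Y_u\|$.
\item Compute a top left singular vector of the matrix with rows $Y_u$, $u\in V_r$. Split $V_r$ into two clusters by its signs. Output the other vertices as singletons.
\end{enumerate}
\end{minipage}}\end{center}

\section{Analysis of Privacy and Approximation}\label{sec:upper}

Each pair of vertices affects at most one message, and changes its mean by at most $2$ in norm. By the guarantee of the Gaussian mechanism~\cite[Theorem A.1]{DR14}, Algorithm 1 is an $(\eps,n^{-a})$-local protocol. Concatenating the messages of each round shows that it is also a Gaussian-query algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $z$. For $t<r$ let $\mu_t=\avg_{v\in V_t}z_vX_v$ and $\Sigma_t=\avg_{v\in V_t}X_vX_v^\top$. Put $m_t=\max(1,s/g^t)$, so that $m_{t-1}/g\le m_t$ and $m_{r+1}=1$. We show by induction that, with probability $1-o(1)$, for all $t<r$,
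\begin{equation}\label{eq:inv}
1/\|\mu_t\|^2\le Lm_t\qquad\text{and}\qquad\|\Sigma_t\|/\|\mu_t\|^2\le Lm_{t+1}.
\end{equation}
We use $DL^2\le s$, which holds because $p=\tilde O(n^{-1/2})$. For $t=0$, Chebyshev's inequality gives $\|\mu_0\|^2\ge1/(2s)$ with probability $1-O(1/k)$. Fact~\ref{fact:conc} gives $\|\Sigma_0\|=O(1/k)=O(L/D)$. Together these imply~\eqref{eq:inv}.

For $1\le t\le r$, condition on the earlier rounds and write $Y_u=z_u(D\mu_{t-1}+\xi_u)$ for $u\in V_t$. The edges between $V_{t-1}$ and $V_t$ have not been used yet. So the $\xi_u$ are independent and centered, with covariance at most $D\Sigma_{t-1}+LI_k$. Fact~\ref{fact:conc} and Gaussian tail bounds show that, with probability $1-n^{-2}$,
\[
\max_u\|\xi_u\|^2=O(DL),\qquad\|\avg_u\xi_u\|^2=O(DL/s),\qquad\|\avg_u\xi_u\xi_u^\top\|=O(D\|\Sigma_{t-1}\|+L).
\]
(For the last bound, first truncate the $\xi_u$ at the first bound.) By~\eqref{eq:inv} for $t-1$,
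\[
\omega_t:=\frac{\|\avg_u\xi_u\xi_u^\top\|}{D^2\|\mu_{t-1}\|^2}=O\Big(\frac{Lm_t}{D}+\frac{L^2m_{t-1}}{D^2}\Big)=O\Big(\frac{m_{t+1}}{L^2}\Big).
\]
Suppose $t<r$. We have $\rho_t\mu_t=D\mu_{t-1}+\avg_u\xi_u$. Since $\|\mu_{t-1}\|^2\ge1/(Ls)$ and $D\ge L^3$, this gives $\rho_t\|\mu_t\|\ge D\|\mu_{t-1}\|/2$. Also $\rho_t^2\le2D^2\|\mu_{t-1}\|^2+O(DL)$ and $\rho_t^2\|\Sigma_t\|\le2D^2\|\mu_{t-1}\|^2(1+\omega_t)$. Hence
\[
\frac1{\|\mu_t\|^2}\le8+O\Big(\frac{L^2m_{t-1}}{D}\Big)\le Lm_t,\qquad\frac{\|\Sigma_t\|}{\|\mu_t\|^2}\le8(1+\omega_t)\le Lm_{t+1},
\]
which completes the induction.

For $t=r$ we get $\omega_r=O(1/L^2)$. The final matrix is $z_{V_r}(D\mu_{r-1})^\top$ plus a perturbation of relative norm $\sqrt{\omega_r}$. By Fact~\ref{fact:conc}, the signs recover all but an $O(\omega_r)$ fraction of the labels in $V_r$, up to a global flip. So at most $n/500$ vertices are mislabeled or lie outside $V_r$, and every violated edge touches one of them. All degrees are $(1\pm o(1))d$ with high probability, so fewer than $1\%$ of the edges are violated.
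\end{proof}

\section{Analysis of Information}\label{sec:info}

This section bounds what any algorithm learns about the planted labels.

\begin{theorem}\label{thm:info}
In cases (L) and (G) of Theorem~\ref{thm:main}, for every $1\le d\le n/4$, the transcript on the planted instance satisfies $I(z;\Pi)\le d\,(\Lambda d)^r$.
\end{theorem}

The proof uses two lemmas. The first concerns a single vertex. Let $N\le n$, let $1/n\le p\le1/4$, and let $z$ be uniform in $\{\pm1\}^N$. A randomizer holds a row $x\in\{0,\pm1\}^N$. Its queries are determined by its earlier answers and by an \emph{environment} $\Xi$, a random variable that includes $z$. Given $\Xi$, the entries of $x$ are independent, and each is nonzero with probability $p$. Let $T$ be the sequence of queries and answers. We consider three laws of $(\Xi,T)$:
\begin{itemize}
\item under $P_+$, a nonzero entry $x_v$ equals $z_v$;
\item under $P_-$, it equals $-z_v$;
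\item under $P_0$, it is a fresh uniform sign.
\end{itemize}

\begin{lemma}\label{lem:vertex}
Suppose that the randomizer is $(\eps',n^{-12})$-DP. Let $B=2e^{\eps'}$, and let $I=I(z;T)$ be computed under $P_0$. Then, with an absolute implied constant,
\[ H^2(P_+,P_-)=O\Big(B^4\big(pI+np^2(1+\sqrt I)\big)\Big). \]
\end{lemma}

The second lemma removes the dependence of a randomizer on one entry. For $s\in\{0,\pm1\}$, let $\mathrm{RR}_\eta(s)$ equal $s$ with probability $1-\eta$, and be uniform in $\{0,\pm1\}$ otherwise.

\begin{lemma}\label{lem:split}
Let $\mathcal M$ be an $(\eps',\delta)$-DP randomizer that answers at most $r$ queries. Write its row as $(s,y)$, where $s$ is one entry. Let $B=2e^{\eps'}$ and $\eta=1/(8Br)$. There are randomizers $\mathcal M_0,\mathcal M_{1},\mathcal M_{-1}$ that hold only $y$, such that:
\begin{enumerate}
\item each of them is $(\eps'+1/r,\,O(rB^2\delta))$-DP;
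\item for every $(s,y)$ and every adaptive choice of queries, running $\mathcal M_R(y)$ with $R=\mathrm{RR}_\eta(s)$ is within total variation $O(rB\delta)$ of running $\mathcal M(s,y)$.
\end{enumerate}
\end{lemma}

We prove the lemmas in Sections~\ref{sec:vertex} and~\ref{sec:split}. First we derive the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:info}]
We keep $p=d/n$ fixed, and let implied constants depend on $\eps$. For $0\le t\le r$, define a class $\mathcal C_t$ of $t$-round algorithms on $n-r+t$ vertices.
\begin{itemize}
\item In case (L), it consists of the local protocols with $\eps_t=\eps+(r-t)/r$ and $\delta_t=(C_1r)^{r-t}n^{-13}$, for a large constant $C_1$. If $c$ is small enough, then $\delta_t\le n^{-12}$.
\item In case (G), it consists of the Gaussian-query algorithms with the variance changed to $(t/r)\ln n$. The given algorithm may be assumed to lie in $\mathcal C_r$, because it can add any further noise itself.
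\end{itemize}
Let $I_t$ be the supremum of $I(z;\Pi)$ over $\mathcal C_t$, so $I_0=0$. Fix an algorithm in $\mathcal C_{t+1}$ and a vertex $u$. We apply Lemma~\ref{lem:vertex} to the row of $u$ and the labels $z_{-u}$. The laws $P_\pm$ then correspond to $z_u=\pm1$.

\medskip\noindent\textbf{Case (L).}
Apply Lemma~\ref{lem:split} to each vertex $v\ne u$ and its entry $A_{uv}$, and let $R_v=\mathrm{RR}_\eta(A_{uv})$. Replace the randomizers one at a time. For every input, this changes the law of $\Pi$ by $O(nr\delta_{t+1})\le1/n$ in total variation.

Now let one randomizer hold the row of $u$. It first releases $R=(R_v)_{v\ne u}$, and then acts as $u$. By composition, it is $(\eps_{t+1}+\ln(3/\eta),n^{-12})$-DP, so Lemma~\ref{lem:vertex} applies with $B=O(r)$. The environment consists of $z_{-u}$, the graph without $u$, the public coins, and the coins of the other vertices. The modified transcript is a function of $(\Xi,T)$.

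Under $P_0$, the row of $u$, the vector $R$ and the coins of $u$ are independent of $z_{-u}$ and of the remaining graph. Treat them as public coins. The first $t$ rounds then form a protocol in $\mathcal C_t$, by the first part of Lemma~\ref{lem:split}. Its transcript determines all $t+1$ queries to $u$ and all answers of $u$. Hence $I\le I_t$.

\medskip\noindent\textbf{Case (G).}
Write each answer as a sum of two parts. The first is the contribution of the edges at $u$, plus noise of variance $(\ln n)/r$. The second is the contribution of the other edges, plus independent noise of variance $(t/r)\ln n$.

Let the randomizer supply the first parts, refusing queries that exceed the budget. For adjacent rows, the squared differences of its means sum to at most $4$. Its privacy loss is therefore a conditionally Gaussian martingale with total variance at most $v=4r/\ln n$, plus a drift of at most $v/2$. It exceeds $v/2+\sqrt{24v\ln n}=O(\sqrt r)$ with probability at most $n^{-12}$. So Lemma~\ref{lem:vertex} applies with $B=e^{O(\sqrt r)}$.

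The environment consists of $z_{-u}$, the graph without $u$, the public coins, and the noise in the second parts. Again $\Pi$ is a function of $(\Xi,T)$. Under $P_0$, treat the row of $u$ and the noise in the first parts as public coins. The second parts of the first $t$ rounds form an algorithm in $\mathcal C_t$, whose transcript determines $T$. Hence $I\le I_t$.

\medskip\noindent\textbf{Combining the ingredients.}
In both cases, use post-processing, the triangle inequality for $H$, and $1/n\le np^2$. Summing over $u$ in Fact~\ref{fact:tensor} gives, for $C$ large enough,
\[ I_{t+1}\le\frac\Lambda3\Big(dI_t+d^2+d^2\sqrt{I_t}\Big). \]
Thus $I_1\le\Lambda d^2$. If $I_t\le J$ and $J\ge d^2$, then each term in parentheses is at most $dJ$, so $I_{t+1}\le\Lambda dJ$. The theorem follows by induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:vertex}}\label{sec:vertex}

Let $\nu$ be the law of one entry under $P_0$, so $\nu(0)=1-p$ and $\nu(\pm1)=p/2$. Given $T$, let $w(x)$ be the probability that the randomizer, holding $x$, responds to the queries in $T$ with the answers in $T$. Rescale $w$ so that $\E_{\nu^N}w=1$. Let $F_\pm$ be the expectation of $w(x)$ when each $x_v$ is independently $\pm z_v$ with probability $p$, and $0$ otherwise.

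The environment has the same law in the three experiments and sees $x$ only through the answers. Therefore $dP_\pm/dP_0=F_\pm$, and
\begin{equation}\label{eq:hell}
H^2(P_+,P_-)=\E_{P_0}\big[1-\sqrt{F_+F_-}\big].
\end{equation}

\paragraph{Bad rows.}
Call a row $x$ \emph{bad} if $w(x)>Bw(x')$ for some adjacent $x'$. Let $\wbad$ equal $w$ on bad rows and $0$ elsewhere. Whenever $x$ and $x'$ are adjacent or equal,
\begin{equation}\label{eq:smooth}
w(x)\le Bw(x')+\wbad(x).
\end{equation}
Fix $\Xi$ and adjacent $x,x'$, and let $\mathcal E$ be the event $w(x)>Bw(x')$. Privacy gives
\[ \Pr\nolimits_x[\mathcal E]\le e^{\eps'}\Pr\nolimits_{x'}[\mathcal E]+n^{-12}\le\tfrac12\Pr\nolimits_x[\mathcal E]+n^{-12}. \]
A row has at most $2n$ neighbors, so the actual row is bad with probability at most $4n^{-11}$. Under $P_0$, the law of the row given $T$ is $w\cdot\nu^N$. By Markov's inequality, except with probability $4/n\le4np^2$,
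\begin{equation}\label{eq:goodT}
\E_{\nu^N}\wbad\le n^{-10}.
\end{equation}

From now on, fix $T$ satisfying~\eqref{eq:goodT}. The function $w$ is now fixed, and $z$ has its conditional law under $P_0$. Let $K$ be the divergence of this law from uniform, and put
\[ \Delta=B^4\big(pK+np^2(1+\sqrt K)\big). \]
The average of $K$ over all $T$ is $I$. By~\eqref{eq:hell} and concavity of the square root, it suffices to prove $\E_z[1-\sqrt{F_+F_-}]=O(\Delta)$.

\paragraph{Reweighting.}
Let $b_v=\E[z_v\mid z_1,\dots,z_{v-1}]$. The chain rule gives $\E\|b\|^2\le2K$. Call a coordinate $v$ \emph{light} if $|b_v|\le1/2$, and \emph{heavy} otherwise. The number $h$ of heavy coordinates is at most $4\|b\|^2$. Define a distribution $\lambda_v$ on $\{0,\pm1\}$ as follows. If $v$ is heavy, let $\lambda_v=\nu$. If $v$ is light, let
\[ \lambda_v(z_v)=\frac p{1+b_vz_v},\qquad\lambda_v(-z_v)=0,\qquad\lambda_v(0)=1-\lambda_v(z_v). \]
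Given the earlier labels, $z_v=s$ has probability $(1+b_vs)/2$. So in both cases
\[ \E[\lambda_v\mid z_1,\dots,z_{v-1}]=\nu . \]
Let $\lambda^{(j)}=\lambda_1\times\dots\times\lambda_j\times\nu^{N-j}$ and $\lambda=\lambda^{(N)}$. For every fixed function $f$ on rows, $\E_{\lambda^{(j)}}f$ is then a martingale in $j$.

A \emph{pinning} $S$ assigns values in $\{0,\pm1\}$ to a set of coordinates. Let $x^S$ be $x$ with those entries overwritten, and let $M_j^S=\E_{x\sim\lambda^{(j)}}w(x^S)$. Let $\tau$ be the first $j$ at which
\[ |M_j^\emptyset-1|>1/2\qquad\text{or}\qquad\E_{x\sim\lambda^{(j)}}\wbad(x^S)>n^{-3}\ \text{ for some }|S|\le2, \]
with $\tau=\infty$ if there is none. Write $m^S=M_0^S$ and $M^S=M^S_{\min(\tau,N)}$. We abbreviate $M=M^\emptyset$, and use the superscript $v,s$ for the pinning $x_v=s$. Note that $m^\emptyset=1$. Finally, let $\kappa=6B^2p\sqrt n$, so that $1/n\le\kappa^2=O(\Delta)$.

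\begin{claim}\label{cl:mart}
For $|S|\le1$ we have $\E M^S=m^S\le2B$ and $\E(M^S-m^S)^2\le\kappa^2$. If $\tau=\infty$, then also $M^S\le2B$. Moreover, $\Pr[\tau<\infty]=O(\kappa^2)$.
\end{claim}
\begin{proof}
Every value has $\nu$-probability at least $1/(2n)$. By~\eqref{eq:goodT}, each nonnegative martingale $\E_{\lambda^{(j)}}\wbad(x^S)$ with $|S|\le2$ starts at or below $4n^{-8}$. In particular $\tau>0$. There are at most $9n^2$ such martingales. By Doob's inequality, the probability that one of them ever exceeds $n^{-3}$ is at most $36n^{-3}$.

Let $j<\tau$. If $S'$ is $S$ with one pin removed, then~\eqref{eq:smooth} gives $M_j^S\le BM_j^{S'}+n^{-3}$. Since $M_j^\emptyset\le3/2$, we get $M_j^S\le2B$ for $|S|\le1$ and $M_j^S\le3B^2$ for $|S|\le2$.

Now let $|S|\le1$. If $S$ pins coordinate $j+1$, then $M^S_{j+1}=M^S_j$. Otherwise, $M_j^S$ and $M_{j+1}^S$ are averages of the same three numbers $M_j^{S\cup\{(j+1,s)\}}\in[0,3B^2]$, with weights $\nu$ and $\lambda_{j+1}$. These weights are within total variation $2p$. So the stopped martingale has increments at most $6B^2p$, which gives its mean and variance. Chebyshev's inequality gives $\Pr[|M-1|>1/2]\le4\kappa^2$, and the last assertion follows.
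\end{proof}

\paragraph{Bounding one likelihood ratio.}
The measure $\lambda$ differs from the law that defines $F_+$ by a small reweighting of the light coordinates, and on the heavy coordinates. We now account for both differences.

\begin{claim}\label{cl:jensen}
There is a random variable $\Err_+\ge0$ with $\E\,\Err_+=O(\Delta)$ such that, whenever $\tau=\infty$ and $Bph\le1$,
\[ \ln F_+\ge(M-1)+p\sum_{v\text{ light}}b_vz_v\big(m^{v,z_v}-m^{v,0}\big)-\Err_+ . \]
\end{claim}
\begin{proof}
Fix $z$ with $\tau=\infty$ and $Bph\le1$. For a row $x$, let $x^\circ$ be $x$ with its heavy entries set to zero. Let $k(x)$ be the number of entries that this changes, and put
\[ w'(x)=\min\big(w(x),\,B^{k(x)}w(x^\circ)\big). \]
Zero those entries one at a time and apply~\eqref{eq:smooth} at each step. This gives
\[ 0\le w(x)-w'(x)\le\sum_yB^{k(x)-k(y)}\wbad(y), \]
where $y$ ranges over the rows obtained by zeroing some heavy entries of $x$. Take expectations and exchange the sums:
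\begin{equation}\label{eq:trunc}
\E_\lambda(w-w')\le\Big(1+\frac{Bp}{1-p}\Big)^h\,\E_\lambda\wbad\le e^2n^{-3}.
\end{equation}

For $x$ in the support of $\lambda$, let $\ell(x)=\sum_{v\text{ light}}\ell_v(x_v)$, where
\[ \ell_v(z_v)=\ln(1+b_vz_v),\qquad\ell_v(0)=\ln\frac{1-p}{\lambda_v(0)} . \]
Then $|\ell|\le n$, and multiplying by $e^\ell$ gives the light coordinates the law that defines $F_+$. Under that law, all heavy entries vanish with probability $(1-p)^h$. Hence $F_+\ge(1-p)^h\,\E_\lambda[w(x^\circ)e^\ell]$. Also $\E_\lambda B^{k(x)}=(1-p+Bp)^h$, and the heavy and light entries are independent. So
\[ \E_\lambda[w'e^\ell]\le\Big(1+\frac{Bp}{1-p}\Big)^hF_+\le e^{2Bph}F_+ . \]
By Jensen's inequality, $\ln\E_\lambda[w'e^\ell]\ge\ln\E_\lambda w'+\E_\lambda[w'\ell]/\E_\lambda w'$. We have $\E_\lambda w=M\in[1/2,3/2]$. By~\eqref{eq:trunc} and $|\ell|\le n$, replacing $w'$ by $w$ on the right costs $O(n^{-2})$. Therefore
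\begin{equation}\label{eq:jensen}
\ln F_+\ge\ln M+\frac{\E_\lambda[w\ell]}M-2Bph-O(n^{-2}).
\end{equation}

For light $v$, Taylor expansion in $b_vz_v\in[-1/2,1/2]$ gives
\[ \lambda_v(z_v)\ell_v(z_v)=pb_vz_v+O(pb_v^2),\qquad\lambda_v(0)\ell_v(0)=-pb_vz_v+O(pb_v^2). \]
Since $\lambda$ is a product measure, $\E_\lambda[w\ell_v]=\lambda_v(z_v)\ell_v(z_v)M^{v,z_v}+\lambda_v(0)\ell_v(0)M^{v,0}$. Using $M^{v,s}\le2B$,
\[ \E_\lambda[w\ell]=p\sum_{v\text{ light}}b_vz_v\big(M^{v,z_v}-M^{v,0}\big)+O(Bp\|b\|^2). \]
Let $e_v=B|M-1|+\sum_s|M^{v,s}-m^{v,s}|$. Then $|M^{v,s}/M-m^{v,s}|\le4e_v$. Also $\ln M\ge(M-1)-(M-1)^2$. Substituting into~\eqref{eq:jensen} proves the inequality, with $\Err_+$ a constant multiple of
\[ (M-1)^2+Bp\|b\|^2+p\sum_v|b_v|e_v+n^{-2}. \]
This expression is defined for every $z$. By Claim~\ref{cl:mart}, $\E e_v^2=O(B^2\kappa^2)$. By Cauchy--Schwarz, the third term has expectation $O(p\sqrt K\cdot B\kappa\sqrt n)=O(B^3np^2\sqrt K)$. The other terms have expectation $O(\kappa^2+BpK)$.
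\end{proof}

\paragraph{Cancellation.}
Repeat the construction for $F_-$, placing the mass $p/(1+b_vz_v)$ on $-z_v$ instead of $z_v$. The conditional mean of $\lambda_v$ is still $\nu$, and the initial values $m^S$ are unchanged. We obtain a stopping time $\tau'$, a stopped value $M'$ and an error $\Err_-$. Both claims hold for them, with $m^{v,-z_v}$ in place of $m^{v,z_v}$.

Let $\mathcal G$ be the event that $\tau=\tau'=\infty$ and $Bph\le1$. By Claim~\ref{cl:mart} and Markov's inequality, $\Pr[\mathcal G^c]=O(\kappa^2+BpK)=O(\Delta)$. On $\mathcal G$, adding the two bounds gives
\[ \ln(F_+F_-)\ge(M-1)+(M'-1)+p\sum_{v\text{ light}}b_vz_vc_v-\Err_+-\Err_- , \]
where $c_v=m^{v,1}+m^{v,-1}-2m^{v,0}$. The numbers $c_v$ do not depend on $z$, and $|c_v|\le4B$. Write $z_v=b_v+(z_v-b_v)$, and set
\begin{align*}
Z&=(M-1)+(M'-1)+p\sum_{v\text{ light}}b_vc_v(z_v-b_v),\\
\Err&=\Err_++\Err_-+4Bp\|b\|^2 .
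\end{align*}
Then $\ln(F_+F_-)\ge Z-\Err$ on $\mathcal G$. The last sum in $Z$ is a sum of martingale differences of size $O(Bp)$. Hence $\E Z=0$ and $\E Z^2=O(\kappa^2)$. Finally, using $1-e^y\le-y$,
\begin{align*}
\E\big[1-\sqrt{F_+F_-}\big]&\le\Pr[\mathcal G^c]+\tfrac12\E\,\Err-\tfrac12\E[Z\mathbf 1_{\mathcal G}]\\
&=\Pr[\mathcal G^c]+\tfrac12\E\,\Err+\tfrac12\E[Z\mathbf 1_{\mathcal G^c}]\\
&\le\Pr[\mathcal G^c]+\tfrac12\E\,\Err+\tfrac12\sqrt{\E Z^2\cdot\Pr[\mathcal G^c]}=O(\Delta).
\end{align*}
This proves Lemma~\ref{lem:vertex}.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:split}}\label{sec:split}

Fix $y$. A \emph{history} $\pi$ is a sequence of queries and answers. Let $w_s(\pi)$ be the probability that $\mathcal M(s,y)$ responds to these queries with these answers. Conversely, a nonnegative function $w$ defines a randomizer if it equals $1$ on the empty history and $\sum_mw(\pi,q,m)=w(\pi)$ for every query $q$.

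Call $\pi$ \emph{balanced} if $\max_sw_s\le B\min_sw_s$ holds on $\pi$ and on all of its prefixes. Fix a deterministic strategy for the queries. Divide the minimal unbalanced histories into six classes, according to which value of $s$ has the largest likelihood and which has the smallest. The computation after~\eqref{eq:smooth} shows that a class has probability at most $2\delta$ under the value with the largest likelihood, and hence under every value. So for each $s$, the history becomes unbalanced with probability at most $12\delta$.

\paragraph{Removing unbalanced histories.}
At a balanced history $\pi$ with next query $q$, let $\beta_s$ be the probability that the answer of $\mathcal M(s,y)$ unbalances the history. Let $\beta=\max_s\beta_s$. We define a modified randomizer as follows.
\begin{itemize}
\item If $\beta>1/(2r)$, it answers with a new symbol $\bot$.
\item Otherwise it answers $\bot$ with probability $\beta$. With the remaining probability, it answers as $\mathcal M(s,y)$ conditioned on the history staying balanced.
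\item After one $\bot$, it always answers $\bot$.
\end{itemize}
Let $\tilde w_s$ be its likelihood function. A history without $\bot$ either has $\tilde w_s=0$ for all $s$, or has
\[ \frac{\tilde w_s}{w_s}=\prod\frac{1-\beta}{1-\beta_s}\in[1/2,1]\qquad\text{for all }s, \]
where the product is over its steps. The probability of answering $\bot$ at a given history does not depend on $s$. Therefore $\max_s\tilde w_s\le2B\min_s\tilde w_s$ on all histories.

Since $\tilde w_s\le w_s$ away from $\bot$, the distance from the original interaction is the probability of ever answering $\bot$. At each history this happens with probability at most $2r\beta$. Summing over the balanced histories of the strategy bounds the distance by
\[ 2r\sum_\pi w_s(\pi)\beta(\pi)\le2rB\sum_{s'}\sum_\pi w_{s'}(\pi)\beta_{s'}(\pi)\le72rB\delta . \]

\paragraph{Inverting randomized response.}
Let $\bar w$ be the average of the three functions $\tilde w_s$, and put
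\[ Q_s=\frac{\tilde w_s-\eta\bar w}{1-\eta},\qquad\text{so that}\qquad(1-2B\eta)\,\tilde w_s\le Q_s\le\frac{\tilde w_s}{1-\eta}. \]
Each $Q_s$ is a nonnegative affine combination of likelihood functions. It therefore defines a randomizer, which we take to be $\mathcal M_s(y)$. The three functions $Q_s$ average to $\bar w$, so $\E\,Q_{\mathrm{RR}_\eta(s)}=\tilde w_s$. This proves the second part.

For the first part, fix $s$ and adjacent $y,y'$. On both, the modified randomizer is within $72rB\delta$ of $\mathcal M$. So it is $(\eps',O(rB^2\delta))$-DP as a function of $y$. The two-sided bound on $Q_s$ increases the first parameter by at most
\[ -\ln(1-\eta)-\ln(1-2B\eta)\le2\eta+4B\eta\le1/r, \]
and at most doubles the second.\hfill$\blacksquare$

\section{Lower bound}\label{sec:lower}

Let $d=n^{1/(r+1)}/(100\Lambda)$. If $c$ is small enough, then $d\ge\ln^2n$ in both cases. Theorem~\ref{thm:info} gives
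\[ I(z;\Pi)\le(\Lambda d)^{r+1}\le n/10^4. \]
For a vertex set $U$ write $z(U)=\sum_{v\in U}z_v$, and for a clustering $\mathcal P$ let $\Phi(\mathcal P)=\sum_{U\in\mathcal P}z(U)^2$.

\begin{lemma}\label{lem:overlap}
If $\mathcal P$ is a function of the transcript, then $\E\,\Phi(\mathcal P)\le n^2/2000$.
\end{lemma}
\begin{proof}
For a fixed clustering and uniform $z$, comparison with Gaussian moments gives
\[ \E e^{\Phi/(4n)}\le\prod_{U}\Big(1-\frac{|U|}{2n}\Big)^{-1/2}\le e^{1/2}. \]
Apply the inequality $\E_Pf\le\mathrm{KL}(P\|Q)+\ln\E_Qe^f$, where $P$ is the law of $(z,\Pi)$ and $Q$ is the product of its marginals. We get $\E\,\Phi(\mathcal P)\le4n\,(I(z;\Pi)+1/2)\le n^2/2000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the complete signed graph with signs $z_uz_v$. It has at least $n^2/4-n/2$ positive pairs. The cost of $\mathcal P$ on it is the number of positive pairs minus the sum of $z_uz_v$ over the pairs inside clusters. That sum equals $(\Phi(\mathcal P)-n)/2$. So $\mathcal P$ violates at least $n^2/4-\Phi(\mathcal P)/2$ pairs.

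The planted instance keeps each pair independently with probability $p$. Apply the Chernoff bound and a union bound over the at most $n^n$ clusterings. With probability $1-o(1)$, the cost of every clustering is $p$ times its number of violated pairs, up to $O(n\sqrt{d\log n})=o(nd)$. By Lemma~\ref{lem:overlap}, the expected cost of the output is at least
\[ p\Big(\frac{n^2}4-\frac{n^2}{4000}\Big)-o(nd)\ge0.249\,nd.\qedhere \]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:others}]
In each part we run $\mathcal A$ on an unsigned graph obtained entry by entry from the planted instance. This preserves the model, the privacy parameters and the number of rounds. For a bipartition $\mathcal P=\{U,\bar U\}$, the numbers of positive and of negative pairs across it are
\begin{equation}\label{eq:across}
\tfrac12\big(|U||\bar U|\pm z(U)z(\bar U)\big),\qquad\text{where }|z(U)z(\bar U)|\le\Phi(\mathcal P)/2 .
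\end{equation}
As above, with probability $1-o(1)$, the corresponding numbers of edges are $p$ times these up to $o(nd)$, for all $U$ at once.

For the first part, let $G$ consist of the positive edges. Choose $U$ with $n/3\le|U|\le2n/3$ that minimizes $\cut_{G'}(U)$. With high probability the set $\{v:z_v=1\}$ is a candidate, and its cut in $G$ is empty. So when $\mathcal A$ succeeds, $\cut_{G'}(U)\le\beta$ and hence $\cut_G(U)\le2\alpha\beta$. On the other hand, Lemma~\ref{lem:overlap} gives $\Phi\le n^2/20$ with probability $0.99$. Then~\eqref{eq:across} gives $\cut_G(U)\ge nd/12$. These events occur together with positive probability, so $\alpha\beta\ge nd/24$.

For the second part, use the negative edges. They form a bipartite graph with $(1/4-o(1))nd$ edges in expectation. By~\eqref{eq:across} and Lemma~\ref{lem:overlap}, the expected size of the output cut is at most $(1/8+1/8000+o(1))nd$.

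For the third part, let the edge probabilities be $p_{\mathrm{in}},p_{\mathrm{out}}\le p$. Using public coins, keep each positive edge with probability $p_{\mathrm{in}}/p$ and each negative edge with probability $p_{\mathrm{out}}/p$, and forget the signs. The result is a sample from the block model with labels $z$. If the output labeling $\hat z$ defines the bipartition $\mathcal P$, then $\langle\hat z,z\rangle^2\le2\Phi(\mathcal P)$. Hence $\E|\langle\hat z,z\rangle|\le n/\sqrt{1000}$, and the expected fraction of correct labels is below $0.52$.
\end{proof}

\end{document}
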